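# A Short Convergence Proof for Active Subspace Selection with a Warm-Started Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active subspace selection minimizes a smooth convex loss plus a nuclear norm, using a fixed number of warm-started power iterations per step. We give a short proof that the objective converges to its global minimum at a linear rate. The loss need not be strongly convex. We assume that the minimizer is unique and nondegenerate, that the steps tend to zero (which is automatic for strictly convex losses), and that the angle between the warm start and the dominant singular subspace does not tend to 90°. The last two conditions are necessary for the iterates and the computed subspaces to converge, and counterexamples show that neither can be dropped.

## 1. Introduction

We consider the problem

$$\min_{X\in\mathbb R^{m\times n}} F(X)=f(X)+\lambda\|X\|_*,$$

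where $\lambda>0$ and $f$ is convex with a Lipschitz gradient. The method of (Hsieh & Olsen, 2014) approximates a proximal gradient step by the power method. It then minimizes $F$ over the subspace spanned by the singular vectors of this approximation and of the current iterate. Their Theorem 9 asserts global convergence with an asymptotically linear rate. We take the algorithm and the claim in the form used by the proof in their appendix.

That proof passes through finite identification of the optimal subspace (their Theorem 7) and a chain of subspace perturbation bounds. Ours needs no subspace identification and no error bound. It uses three short lemmas and one potential function: the objective gap plus the squared error of the warm start, suitably weighted. As in the original, the minimizer $X^*$ is unique and $\lambda$ is not a singular value of $X^*-\nabla f(X^*)$.

The original claim needs two corrections.

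* **Hypotheses.** Nonsingularity of the warm start at every step does not imply convergence, even for strongly convex $f$. The original proof treats a convergent subsequence as the whole sequence, and it uses a contraction of sines that in general holds only for tangents. We replace these two steps by conditions (a) and (b) of Theorem 4. Both are necessary for the conclusion that the original proof reaches, namely convergence of the iterates and of the computed subspaces. So we cover every run for which that conclusion is true.
* **The rate constant.** The original proof ends with an explicit factor $1-\epsilon/(2\lambda)$, determined by the spectrum of $X^*-\nabla f(X^*)$. No factor below one that depends only on this spectrum and $\lambda$ is valid, and finite identification also fails. We prove a linear rate with a problem-dependent factor.

Theorem 5 gives the counterexamples. They play no part in the convergence proof.

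## 2. Related Work

Other analyses of inexact thresholding control the error from outside. The power method is repeated until a descent test is passed in (Yao et al., 2017). A decaying error tolerance is prescribed in (Lee et al., 2022) and, for the SVT algorithm, in (Bellavia et al., 2026). Here the number of power iterations is fixed, so the decay of the error has to be proved.

With exact decompositions, linear rates for structured losses follow from error bounds (Hou et al., 2013; Zhou & So, 2015). Frank–Wolfe methods with a subspace search converge linearly under strict complementarity and quadratic growth (Ding et al., 2020a;b).

Several of our ingredients are borrowed. The plan of first identifying a limit point and then proving a rate is that of (Hsieh & Olsen, 2014). Lemma 1 is the classical tangent bound for subspace iteration (Golub & Van Loan, 2013). Lemma 2 is the usual proximal descent argument with an error term. The growth term in Lemma 3 is a variant of Lemma 14 of (Ding et al., 2020b). Adding a tracking error to the objective gap is a common device for warm-started inner solvers.

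## 3. Active Subspace Selection

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $U$ with orthonormal columns, $P_U=UU^\top$ and $P_U^\perp=I-P_U$. The operator $\mathcal S_\lambda$ replaces each singular value $\sigma$ by $(\sigma-\lambda)_+$.

**Algorithm 1.** Fix a number $q\ge0$ of power iterations. Given $X_t$ and a warm start $R_t$ with orthonormal columns:

1. Put $A_t=X_t-\nabla f(X_t)$. Let $Q_t$ be an orthonormal basis of a space containing the columns of $A_t(A_t^\top A_t)^qR_t$.
2. Put $\tilde Y_t=\mathcal S_\lambda(P_{Q_t}A_t)$. Let $U_A$ and $V_A$ be orthonormal bases for the sums of the column spaces and of the row spaces of $X_t$ and $\tilde Y_t$.
3. Let $X_{t+1}$ be any minimizer of $F$ on the active subspace $\mathcal A_t=\{U_ASV_A^\top\}$, where $S$ is arbitrary.
4. Let $R_{t+1}$ be an orthonormal basis of a space containing the columns of $A_t^\top Q_t$, which span the computed right singular subspace.

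The block may thus be enlarged at any time. Finitely many exceptions to step 4 are harmless, since we can start counting after the last one.

**Assumption A.** The function $f$ is convex, and $\nabla f$ is $L$-Lipschitz with $L\ge1$. The minimizer $X^*$ of $F$ is unique, and $\lambda$ is not a singular value of $A^*=X^*-\nabla f(X^*)$.

This assumption is in force throughout. We use the following standard facts.

* **(F1)** $\mathcal S_\lambda(A)$ minimizes $\frac12\|Y-A\|^2+\lambda\|Y\|_*$ over $Y$ (Cai et al., 2010). Hence $X$ minimizes $F$ exactly when $X=\mathcal S_\lambda(X-\nabla f(X))$.
* **(F2)** For a reduced SVD $X=U\Sigma V^\top$, we have $\partial\|X\|_*=\{UV^\top+N: U^\top N=0,\ NV=0,\ \|N\|_2\le1\}$ (Watson, 1992).
* **(F3)** The quantity $f(X')-f(X)-\langle\nabla f(X),X'-X\rangle$ lies between $\frac1{2L}\|\nabla f(X')-\nabla f(X)\|^2$ and $\frac L2\|X'-X\|^2$ (Nesterov, 2004, Theorem 2.1.5).
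* **(F4)** The projectors onto the leading $r$ left and right singular subspaces are smooth functions of the matrix wherever $\sigma_r>\sigma_{r+1}$ (Kato, 1995, Chapter II).
* **(F5)** A finite convex function with exactly one minimizer has compact sublevel sets (Rockafellar, 1970, Corollary 8.7.1).

## 4. Convergence Analysis

Let $Y_t=\mathcal S_\lambda(A_t)$ be the exact proximal step. Let $U_t^+,V_t^+$ hold the singular vectors of $A_t$ whose singular values exceed $\lambda$. Define

$$\Delta_t=F(X_t)-F(X^*),\qquad d_t=\Delta_t-\Delta_{t+1},\qquad e_t=\|P_{R_t}^\perp V_t^+\|_2,$$

with $e_t=0$ if $V_t^+$ is empty. Thus $e_t<1$ exactly when $(V_t^+)^\top R_t$ has full row rank. Since $X_t\in\mathcal A_t$, we have $d_t\ge0$. So $d_t\to0$, and the iterates are bounded by (F5).

The first lemma describes the power method on a fixed matrix.

**Lemma 1.** *Let $U\Sigma V^\top$ be the part of the SVD of $A$ with singular values above $\lambda$, and suppose that $\Sigma\succeq(\lambda/\rho)I$ with $0<\rho<1$. Let $P$ be an orthogonal projector with $e=\|(I-P)V\|_2<1$, and put $\tau=e/\sqrt{1-e^2}$. Then there is a matrix $W=PW$ such that, for all $j\ge0$,*

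$$\|(A^\top A)^jW\Sigma^{-2j}-V\|_2\le\rho^{2j}\tau,\qquad \|A(A^\top A)^jW\Sigma^{-2j-1}-U\|_2\le\rho^{2j}\tau .$$

The second compares one iteration with an exact proximal step.

**Lemma 2.** *For every $t$,* $\ \frac12\|Y_t-X_t\|^2\le Ld_t+\langle A_t,P_{Q_t}^\perp Y_t\rangle$.

The third exploits the exact solution of the subproblem. For $t\ge1$, let $X_t=U_t\Sigma_tV_t^\top$ be a reduced SVD, and put

$$G_t=\nabla f(X_t),\qquad D_t=-P_{U_t}^\perp G_tP_{V_t}^\perp,\qquad E_t=-P_{U_t}^\perp G_tP_{V_t}-P_{U_t}G_tP_{V_t}^\perp .$$

**Lemma 3.** *We have $-G_t=\lambda U_tV_t^\top+D_t+E_t$, and $E_t$ is orthogonal to $\mathcal A_{t-1}$. If $\|D_t\|_2\le\lambda-\delta$ with $\delta>0$, then every $X$ with reduced SVD $\sum_i\sigma_iu_iv_i^\top$ satisfies*

$$F(X)-F(X_t)\ge\frac1{2L}\|\nabla f(X)-G_t\|^2+\frac\delta2\sum_i\sigma_i(\alpha_i^2+\beta_i^2)-\langle E_t,X\rangle, \tag{1}$$

*where $\alpha_i=\|P_{U_t}^\perp u_i\|$ and $\beta_i=\|P_{V_t}^\perp v_i\|$.*

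We can now state the main result.

**Theorem 4.** *Under Assumption A, suppose that a run of Algorithm 1 satisfies*

$$\text{(a)}\ \ \|X_{t+1}-X_t\|\to0,\qquad\qquad\text{(b)}\ \ \liminf_{t\to\infty}e_t<1 .$$

*Then $X_t\to X^*$, and there are constants $C$ and $\theta<1$ such that*

$$F(X_t)-F(X^*)+e_t^2\le C\theta^t\quad\text{for all }t.$$

*Conversely, this conclusion implies (a) and (b).*

Condition (a) is automatic if $F$ has a unique minimizer on every space $\{USV^\top\}$, in particular if $f$ is strictly convex. Indeed, take a subsequence along which $(X_t,X_{t+1})\to(X,X')$ and the projectors onto $\mathcal A_t$ converge. Then $X'$ minimizes $F$ on the limiting space, which contains $X$, and $F(X)=F(X')$. Hence $X=X'$. For losses with flat directions, such as matrix completion, (a) remains a hypothesis on the run.

The last result justifies the corrections made in Section 1.

**Theorem 5.** *Each of the following occurs for some twice continuously differentiable $f$ satisfying Assumption A with $\lambda=1$.*

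1. *Given any $\theta<1$: $f$ is strongly convex, $A^*=(2,0,0)^\top$, and the SVDs are exact. Yet $\Delta_{t+1}\ge\theta\Delta_t>0$ for all $t$, and $U_A$ never spans the column space of $X^*$.*
2. *$f$ is strongly convex and $(V_t^+)^\top R_t$ is square and nonsingular for all $t$, but $X_t\not\to X^*$.*
3. *$\sup_te_t<1$, but $X_t\not\to X^*$ for some choice of minimizers in step 3.*

## 5. Appendix

### 5.1. Proof of Lemma 1

*Proof.* We have $M=V^\top PV\succeq(1-e^2)I$. Put $W=PVM^{-1}$ and $T=W-V$. Then $V^\top T=0$ and $T^\top T=M^{-1}-I\preceq\tau^2I$. The two differences in the lemma equal $(A^\top A)^jT\Sigma^{-2j}$ and $A(A^\top A)^jT\Sigma^{-2j-1}$. The bounds follow because $A$ has norm at most $\lambda$ on the orthogonal complement of $V$, which is invariant under $A^\top A$. □

### 5.2. Proof of Lemma 2

*Proof.* We drop the index $t$ and put $\psi(Z)=\frac12\|Z\|^2-\langle A,Z\rangle+\lambda\|Z\|_*$. By (F1), $Y$ minimizes $\psi$, and $\tilde Y$ minimizes it subject to $Z=P_QZ$. Strong convexity of $\psi$ gives

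$$\tfrac12\|Y-X\|^2\le\big[\psi(X)-\psi(\tilde Y)\big]+\big[\psi(P_QY)-\psi(Y)\big].$$

The second bracket is at most $\langle A,P_Q^\perp Y\rangle$, since $P_Q$ increases neither $\|\cdot\|$ nor $\|\cdot\|_*$. For the first bracket, note that $X+(\tilde Y-X)/L$ lies in the active subspace. By (F3) and convexity of the nuclear norm,

$$-d\le F\big(X+\tfrac1L(\tilde Y-X)\big)-F(X)\le\tfrac1L\big[\psi(\tilde Y)-\psi(X)\big].\qquad\square$$

### 5.3. Proof of Lemma 3

*Proof.* Let $U_A,V_A$ define $\mathcal A_{t-1}$. By (F2), optimality of $X_t$ on this space gives

$$-P_{U_A}G_tP_{V_A}=\lambda U_tV_t^\top+N,\qquad U_t^\top N=0,\quad NV_t=0 .$$

Since $U_t$ and $V_t$ lie in the spans of $U_A$ and $V_A$, this yields $U_t^\top G_tV_t=-\lambda I$ and $P_{U_A}E_tP_{V_A}=0$. These are the first two claims.

In particular $\langle G_t,X_t\rangle+\lambda\|X_t\|_*=0$, so (F3) gives

$$F(X)-F(X_t)\ge\tfrac1{2L}\|\nabla f(X)-G_t\|^2+\lambda\|X\|_*-\langle\lambda U_tV_t^\top+D_t,X\rangle-\langle E_t,X\rangle .$$

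Now (1) follows from

$$u_i^\top(\lambda U_tV_t^\top+D_t)v_i\le\lambda\sqrt{(1-\alpha_i^2)(1-\beta_i^2)}+(\lambda-\delta)\alpha_i\beta_i\le\lambda-\tfrac\delta2(\alpha_i^2+\beta_i^2),$$

where the last step applies $xy\le(x^2+y^2)/2$ to both products. □

### 5.4. Proof of Theorem 4

*Proof.* The converse is immediate, so we assume (a) and (b).

**Global convergence.** Choose a subsequence with $e_{t_i}\le c<1$, $X_{t_i}\to\bar X$ and $P_{R_{t_i}}\to P$. Put $\bar A=\bar X-\nabla f(\bar X)$ and $\bar Y=\mathcal S_\lambda(\bar A)$. Let $\bar U,\bar V$ hold the singular vectors of $\bar A$ with values above $\lambda$, and choose $0<\rho<1$ so that these values exceed $\lambda/\rho$.

By (F4), each unit vector in the span of $\bar V$ is a limit of unit vectors in the span of $V_{t_i}^+$. Hence $\|(I-P)\bar V\|_2\le c$, and Lemma 1 for $\bar A$ and $P$ supplies $W$ and $\tau$.

Fix $j\ge1$. The span of $R_{t_i+j}$ contains the columns of

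$$(A_{t_i+j-1}^\top A_{t_i+j-1})^{q+1}\cdots(A_{t_i}^\top A_{t_i})^{q+1}P_{R_{t_i}}W,$$

and by (a) this matrix tends to $(\bar A^\top\bar A)^{j(q+1)}W$. Lemma 1 therefore gives

$$\limsup_i\|P_{R_{t_i+j}}^\perp\bar V\|_2\le\rho^{2j}\tau,\qquad\limsup_i\|P_{Q_{t_i+j}}^\perp\bar U\|_2\le\rho^{2j}\tau. \tag{2}$$

Applying Lemma 2 at $t=t_i+j$ and letting $i\to\infty$, we get

$$\tfrac12\|\bar Y-\bar X\|^2\le\|\bar A\|\,\|\bar Y\|\,\rho^{2j}\tau .$$

As $j$ is arbitrary, $\bar X=\bar Y$, so $\bar X=X^*$ by (F1). Monotonicity gives $\Delta_t\to0$, and then (F5) gives $X_t\to X^*$.

Let $r=\operatorname{rank}X^*$. By Assumption A, for large $t$ exactly $r$ singular values of $A_t$ exceed $\lambda$, and they exceed $\lambda/\rho$. The projectors $\Pi_t=P_{V_t^+}$ converge to $P_{\bar V}$, so (2) shows that $\liminf e_t=0$. By Lemma 1, $\|P_{R_{t+1}}^\perp V_t^+\|_2\le\rho^2e_t/\sqrt{1-e_t^2}$ when $e_t<1$. Hence

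$$e_{t+1}\le\rho e_t+\|\Pi_{t+1}-\Pi_t\| \tag{3}$$

whenever $t$ is large and $e_t\le\sqrt{1-\rho^2}$. The last term tends to zero, so once $e_t$ is in this range at a large time, it stays there. Thus (3) holds for all large $t$, and $e_t\to0$.

**Linear rate.** By (F2) and Assumption A, $\nabla f(X^*)$ has $r$ singular values equal to $\lambda$, and the others are smaller. Since $U_t^\top G_tV_t=-\lambda I$, the matrix $G_t$ has at least $\operatorname{rank}X_t$ singular values that are $\ge\lambda$. So $\operatorname{rank}X_t\le r$ for large $t$, with equality because $X_t\to X^*$.

If $r=0$ we are done. Otherwise $P_{U_t}$ and $P_{V_t}$ converge by (F4). Hence $b_t:=\|E_t\|\to0$, and $\|D_t\|_2\le\lambda-\delta$ for some $\delta>0$ and all large $t$. We need three estimates as $t\to\infty$.

*(i) $\Delta_t=O(b_t^2)$.* Take $X=X^*$ in (1). Since $u_i^\top E_tv_i\le b_t(\alpha_i+\beta_i)$,

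$$\Delta_t\le\sum_i\sigma_i\Big(b_t(\alpha_i+\beta_i)-\frac\delta2(\alpha_i^2+\beta_i^2)\Big)\le\frac{\|X^*\|_*}{\delta}\,b_t^2 .$$

*(ii) $b_t^2=O(d_t+e_t^2)$.* Consider $P_U^\perp A_tP_V+P_UA_tP_V^\perp$, where $U,V$ are the leading $r$ singular vectors of a matrix $Z$ near $X^*$. This expression equals $E_t$ at $Z=X_t$ and vanishes at $Z=Y_t$. So $b_t=O(\|Y_t-X_t\|)$ by (F4). Now apply Lemma 2. If $(s_i,u_i^+,v_i^+)$ are the leading singular triples of $A_t$, its error term is

$$\langle A_t,P_{Q_t}^\perp Y_t\rangle=\sum_{i\le r}s_i(s_i-\lambda)\|P_{Q_t}^\perp u_i^+\|^2,$$

which is $O(e_t^2)$ by Lemma 1.

*(iii) $\|\Pi_{t+1}-\Pi_t\|=O(\sqrt{d_t})+o(b_t)$.* Apply (1) at time $t+1$ with $X=X_t$. The last term vanishes because $X_t\in\mathcal A_t$, so

$$d_t\ge\tfrac1{2L}\|G_{t+1}-G_t\|^2+\tfrac\delta4\sigma_r(X_t)\big(\|P_{U_{t+1}}-P_{U_t}\|^2+\|P_{V_{t+1}}-P_{V_t}\|^2\big).$$

Here we used $\|P_{U'}-P_U\|^2=2\|P_{U'}^\perp U\|^2$ for subspaces of equal dimension. Thus $G_t$, $P_{U_t}$, $P_{V_t}$, and with them $E_t$, change by $O(\sqrt{d_t})$ in one step.

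Let $\Pi(A)$ be the projector onto the leading $r$ right singular vectors of $A$. Since $A_t-E_t=U_t(\Sigma_t+\lambda I)V_t^\top+D_t$, we have $\Pi(A_t-E_t)=P_{V_t}$. Both $A_t$ and $A_t-E_t$ tend to $A^*$, where $\Pi$ is continuously differentiable. Therefore

$$\Pi_t=P_{V_t}+\Pi'(A^*)[E_t]+o(b_t).$$

Subtracting this identity at times $t$ and $t+1$, and using $b_{t+1}\le b_t+O(\sqrt{d_t})$, proves (iii).

Fix $\gamma\in(\rho,1)$. By (3), (iii) and (ii), we have $e_{t+1}\le\gamma e_t+O(\sqrt{d_t})$ for large $t$. Convexity of the square then gives a constant $K\ge0$ with

$$e_{t+1}^2\le\gamma e_t^2+Kd_t .$$

Consequently the potential $\Phi_t=e_t^2+(K+1)\Delta_t$ satisfies

$$\Phi_t-\Phi_{t+1}\ge(1-\gamma)e_t^2+d_t .$$

By (i) and (ii), $\Phi_t=O(e_t^2+d_t)$. Hence $\Phi_{t+1}\le\theta\Phi_t$ for some $\theta<1$ and all large $t$. □

### 5.5. Proof of Theorem 5

*Proof.* **Part 1.** Let $X=x\in\mathbb R^{3\times1}$, so that the power method is exact. Put $h(x)=\|x\|$ for $\|x\|\ge\frac12$, and $h(x)=\frac3{16}+\frac32\|x\|^2-\|x\|^4$ otherwise. Then $h$ is $C^2$ and $0\preceq\nabla^2h\preceq3I$. For $\kappa>1$ let

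$$f_\kappa(x)=2\big((x_1-1)^2+x_2^2+\kappa x_3^2\big)-h(x).$$

This function is strongly convex, with $X^*=(1,0,0)^\top$ and $A^*=2X^*$.

If $p=y_2^2+\kappa y_3^2<1$, the minimum of $F$ on the line spanned by $(1,y_2,y_3)$ is $2p/(1+p)$, attained at $x=(1,y_2,y_3)/(1+p)$. The active subspace at this point is spanned by $x$ and $\nabla F(x)$, or equivalently by $x$ and $(0,y_2,ky_3)$, where $k=(\kappa+p)/(1+p)$. So one iteration minimizes $p$ exactly along the direction $(y_2,ky_3)$. In terms of $s=\sqrt\kappa\,y_3/y_2$, this gives

$$s_{t+1}=-\frac1{k_ts_t},\qquad\frac{p_{t+1}}{p_t}=\frac{(1-1/k_t)^2}{(1+s_t^2)\big(1+(k_ts_t)^{-2}\big)} .$$

Start at such a point with $0<p_0<1$ and $s_0=\kappa^{-1/2}$. Then $p_t$ is positive and strictly decreasing, so $k_t$ increases within $[\kappa/2,\kappa]$. From $s_{t+2}=s_tk_t/k_{t+1}$ we get $\sqrt\kappa\,|s_t|\in[\frac12,1]$ for even $t$, and hence $\sqrt\kappa\,|s_t|\in[1,4]$ for odd $t$. Therefore

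$$\Delta_{t+1}/\Delta_t\ge p_{t+1}/p_t\ge1-O(1/\kappa)$$

uniformly in $t$. The active subspace is always a plane.

**A construction for parts 2 and 3.** Put

$$J(\mu)=\begin{pmatrix}\mu&1\\1&0\end{pmatrix},\qquad w(z)=\begin{pmatrix}-z\\1\end{pmatrix}.$$

For $\mu\ge2$ and $z\in[0,\frac12]$, the number $z'=1/(\mu+z)$ lies in $[0,\frac12]$ and satisfies $J(\mu)w(z')=-z'w(z)$. In particular $\|J(\mu)w(z')\|<\|w(z')\|$.

Let $H_\mu$ be the $(2q+2)$-fold iterate of $z\mapsto1/(\mu+z)$. It is a strictly increasing contraction of $[0,\frac12]$. Its fixed point $\varphi(\mu)$ is strictly decreasing in $\mu$, and $w(\varphi(\mu))$ is orthogonal to the dominant singular vector of $J(\mu)$.

Given any numbers $\mu_t\ge2$, define $z_t=\lim_lH_{\mu_t}\circ\cdots\circ H_{\mu_{t+l}}(0)$, so that $z_t=H_{\mu_t}(z_{t+1})$. Applied to $J(\mu_t)$, the power method turns the warm start $w(z_t)$ into $w(z_{t+1})$, up to scale. The computed singular value is below $1$, so no vector is selected. The warm start is orthogonal to the dominant vector only if $z_t=z_{t+1}=\varphi(\mu_t)$.

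**Part 2.** Consider $5\times3$ matrices with diagonal blocks $x\in\mathbb R^{3\times1}$ and $Z\in\mathbb R^{2\times2}$, and remaining entries $N$. Let

$$f=f_\kappa(x)+\tfrac12\|Z-J(2)\|^2+\tfrac12\|N\|^2-\eta x_1Z_{11}.$$

For $\eta=0$, the singular values of $A^*$ are $2$ and $\sqrt2\pm1$, and $Z^*\ne0$. By continuity, for small $\eta>0$ the loss is strongly convex, Assumption A holds, and $Z^*\neq0$.

Let $x^{(t)}$ be the run of part 1, and put $\mu_t=2+\eta x_1^{(t)}$. Start from $X_0=\operatorname{diag}(x^{(0)},0)$, with $R_0$ spanning the columns of $\operatorname{diag}(1,w(z_0))$. By induction, $A_t$ is block diagonal with second block $J(\mu_t)$, and $X_t=\operatorname{diag}(x^{(t)},0)$. Hence $X_t\not\to X^*$.

Since $x_1^{(t)}=1/(1+p_t)$, the sequence $\mu_t$ is strictly increasing. The point $z_{t+1}$ lies in the closed convex hull of $\{\varphi(\mu_l):l>t\}$, which excludes $\varphi(\mu_t)$. So $(V_t^+)^\top R_t$ is nonsingular for every $t$.

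**Part 3.** Let $g$ be smooth and convex with bounded second derivative, zero on $[1,2]$ and strictly convex on either side of this interval. On $2\times2$ matrices let

$$f(X)=g(X_{11})+\tfrac12(X_{12}^2+X_{21}^2+X_{22}^2)-\langle J(1),X\rangle .$$

Then $F$ is coercive, and $A=X-\nabla f(X)$ always has the form $J(\mu)$.

At a minimizer, $-\nabla f(X)=A-\mathcal S_1(A)$ is symmetric with eigenvalues in $[-1,1]$. One eigenvalue is negative, and its eigenvector is not a coordinate vector. So the top left entry $1-g'(X_{11})$ is below $1$, which forces $X_{11}>2$. As $f$ is strictly convex there, the minimizer is unique. The singular values of $A^*$ have product $1$, and they cannot both equal $1$ because $X^*\neq0$. Thus Assumption A holds.

Let $a_t$ alternate between $1$ and $2$, and put $\mu_t=1+a_t$. Start from $X_0=\operatorname{diag}(a_0,0)$ with warm start $w(z_0)$. If $X_t=\operatorname{diag}(a_t,0)$, then $A_t=J(\mu_t)$ and $\tilde Y_t=0$. So $\mathcal A_t=\{\operatorname{diag}(a,0)\}$, on which every $a\in[1,2]$ is optimal. Hence $X_t=\operatorname{diag}(a_t,0)$ is a valid run.

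Finally, $z_t$ has period two, and $z_t\ne z_{t+1}$ because $\varphi(2)\ne\varphi(3)$. So $e_t$ takes at most two values, both below $1$. □
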